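# Audited Resale: Ex-Post Incentive Compatible Distributed Auctions on Every Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang and Zhao proposed the Sequential Resale Auction (SRA) for selling an item in a social network without a trusted center. Their main theorem states that SRA is ex-post incentive compatible. We show that this fails on a cycle with three buyers, and give a mechanism that satisfies a stronger statement on every connected network. It resists every unilateral deviation, including the seller's, and trusts no local auctioneer.

We assume synchronous rounds, a public set of names, bounded values and unforgeable bid certificates. The guarantee is exact if a ledger supplies the certificates. With digital signatures, no ledger is needed and it holds against efficient deviations up to a negligible error. If neighbors can also lock refundable deposits, the mechanism implements the Information Diffusion Mechanism. Its revenue and welfare are then at least those of SRA in every run, and no incentive compatible, individually rational mechanism dominates it in both. Under the decisional Diffie–Hellman (DDH) assumption, a single curious participant learns only her own invitation messages and the terms of her own trades.

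## 1 Introduction

A diffusion auction rewards buyers for inviting their neighbors, although those neighbors are competitors. Most such auctions are run by a center, which must be trusted and which learns the network. Liu, Zhang and Zhao [1] asked whether the participants can run the auction themselves. In their SRA, each buyer reports the best bid below her to a random inviter. The item then moves through local second-price auctions, whose reserve prices are checked on a ledger.

Three difficulties remain. First, a buyer with several inviters can profit from choosing among them, so the ex-post incentive compatibility of SRA [1, Theorem 5.3] does not hold as stated (Proposition 5.4). Second, SRA assumes that local sellers conduct their auctions correctly. Third, it can lose almost all the revenue and welfare of the centralized Information Diffusion Mechanism (IDM) [2]. IDM depends on the cut-points of the network, and [1] regards this as an obstacle to distributing it.

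We address all three with the *Audited Resale Auction* (ARA). An agent's trades must be approved by a computation from which she is excluded. Removing her may disconnect the network, so each component decides alone, and she can lie to one component about the others. We show that these separate decisions still limit her to her intended utility.

In the model of Section 3, which has synchronous rounds, public names, bounded values and bid certificates, we prove the following.

- **Incentives.** No buyer or seller gains from any unilateral deviation unless she forges a certificate (Theorem 5.2). One version, ARA-T, uses only ordinary resales. Up to ties, it reproduces the outcome distribution that SRA intends when invitations advance one hop per round.
- **Revenue and welfare.** A second version, ARA-C, also uses deposits between neighbors and implements IDM, up to ties. It is at least as good as SRA in both objectives in every run, sometimes by an unbounded factor (Theorem 5.5). No incentive compatible and individually rational mechanism dominates it in both, even with a center and randomization (Theorem 5.6).
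- **Privacy.** Under DDH, both versions run at polynomial cost with a simulation-based privacy guarantee against any single curious participant (Theorem 5.3).
- **Necessity.** The outcome of ARA-C cannot be implemented with plain messages and no certificates. If the item never visits an agent twice, it cannot be implemented by ordinary resales alone (Proposition 5.7).

## 2 Related Work

**Auctions in social networks.** IDM is due to Li, Hao, Zhao and Zhou [2]; see also Lee's multilevel mechanism [3]. Later work studies higher revenue [4], Sybil attacks [5], differential privacy [6] and randomized welfare guarantees [7], all with a center. Our resale rule is the rule of IDM applied to a tree, as in [1], and is not new. SRA is the only earlier distributed mechanism for this setting that we know.

**Distributed mechanism design.** We use the ex-post equilibrium framework of Parkes and Shneidman [8, 9]. Our audit follows their partition principle, which keeps an agent out of the computation of her own price. Their VCG implementations retain a center, and we must handle agents whose removal disconnects the auditors. Renou and Tomala [10] study implementation over communication networks with a designer. Akbarpour and Li [11] study cheating auctioneers, and Ferreira and Weinberg [12] restrain them with commitments and deposits. Our deposits resemble the secret-locked payments of [13].

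**Hiding the topology.** Moran, Orlov and Richelson [14] introduced computational topology-hiding protocols, and Akavia, LaVigne and Moran [15] extended them to all graphs. Our privacy proof uses the neighborhood committees of [14]. These protocols assume that parties follow them. The audit is what lets us use such a protocol among strategic agents.

## 3 The Model

The names $S,1,\dots,n$ are public, and each agent has exactly one. The network $G=(V,E)$ is an undirected connected graph on a subset of the names. It contains the seller $S$ and at least one buyer. Agent $i$ knows her type $\theta_i=(v_i,r_i)$, where $v_i\in[0,H]$ is her value and $r_i$ is her set of neighbors. The bound $H$ is public. Put $v_S=0$ and $v^*=\max_i v_i$.

Agents share a clock and communicate in rounds over private channels along edges. A buyer takes no part until she is invited. Money moves only through the following sales.

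**Definition 3.1 (Sales).** In an *ordinary sale*, the holder of the item and a neighbor agree on a price in $[0,H]$ and exchange the item for it. In a *bonded sale*, the purchaser also locks a deposit of $2H$ under a one-bit code, which the vendor sets secretly. At the end of the auction the purchaser may try one code. She recovers the deposit if it is right; otherwise the deposit is destroyed.

Any holder may keep the item. An agent's utility is her value if she ends with the item, plus receipts, minus payments and lost deposits. Welfare is the final holder's value.

**Definition 3.2 (Certificates).** A buyer $j$ can issue a publicly verifiable *certificate* for $(j,b)$, stating that her bid is $b$. Agent $x$ *forges* if she presents a valid certificate for $(j,b)$ with $j\ne x$, although $j$ issued none for $b$.

With a ledger, each invited buyer records one perfectly binding commitment to her bid. Its opening is the certificate, and forgery is impossible. Without a ledger, a digital signature under a public key associated with $j$ serves. A polynomial-time agent then forges with negligible probability. These cryptographic realizations assume values of polynomial bit length.

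A strategy is any randomized rule mapping an agent's type and history to messages and trading decisions. It therefore includes all joint, adaptive changes to the revelation, message-passing and computational actions of [1]. Write $s^M$ for the intended strategies.

**Definition 3.3.** A distributed mechanism is *ex-post incentive compatible* (ex-post IC) if, for every type profile, every $x\in V$ and every strategy $s_x$,
$$\mathbb E\,u_x(s_x,s^M_{-x})\le \mathbb E\,u_x(s^M).$$
It is *individually rational* (IR) if $u_x(s^M)\ge0$ always.

Unlike the definition in [1], this one includes the seller.

## 4 The Mechanism

### 4.1 Audited Resale Auction

Prices are defined on a tree rooted at $S$, called the *hierarchy*. In Stage 1 below, each agent $a$ sends each neighbor $y$ a random number $\rho_{ay}\in\mathbb Z_{n!}$.

**Definition 4.1 (Hierarchies).** The parent of a buyer $y$ is chosen as follows.

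- In **ARA-T**, let $I_y$ be the neighbors of $y$ that are one step closer to $S$, indexed from $0$ in order of name. The parent has index $\sum_{a\in I_y}\rho_{ay}\bmod |I_y|$.
- In **ARA-C**, the parent is the last agent before $y$ who lies on every $S$–$y$ path. The hierarchy is thus the dominator tree.

Let $T_x$ be the subtree of $x$, including $x$. Taking missing maxima to be $0$, define
$$M_x=\max_{j\in T_x}v_j,\qquad P_x=\max_{j\notin T_x}v_j,$$
$$Q_x=\max\{P_x,\ \text{the second largest } M_y \text{ among children } y \text{ of } x\}.$$
For a child $y$ of $a$, put $R_y=\max\{v_j:j\notin T_y\cup\{a\}\}$. Then $P_y=\max\{v_a,R_y\}$. Also $R_y=Q_a$ if $y$ is a *best child* of $a$, meaning one with the largest $M_y$.

An agent $x$ is *blocked* if $v_a>R_y$ for some parent–child pair $(a,y)$ on the hierarchy's path from $S$ to $x$.

**Definition 4.2 (Resale rule).** The first *owner* is $S$. An owner $x$ takes her best child $y$, breaking ties by name. If $v_x\le Q_x\le M_y$, she sells to $y$ at price $Q_x$, and $y$ becomes the next owner. Otherwise, or if she has no child, she keeps the item and is the *winner*.

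The *route* joins consecutive owners by lexicographically first shortest paths in $G$. In ARA-T, each such path is an edge. In ARA-C, the owners are exactly the agents on every path from $S$ to the winner, in order. In both cases the route is a shortest path. Its non-owners are *carriers*, who pass the item on at an unchanged price.

The *record* of an agent consists of her name, her type and the numbers $\rho$ she sent and received. The next lemma says what can be computed without $x$.

**Lemma 4.3.** *Let $C$ be a component of $G-x$. The records of $C$ determine the children $y$ of $x$ in $C$, together with $T_y$ and $M_y$. If $S\in C$, they also determine $P_x$ and whether $x$ is blocked.*

*Proof.* Every edge of $G_C=G[C\cup\{x\}]$ has an endpoint in $C$, so the records determine $G_C$ and its numbers. Root $G_C$ at $S$ if $S\in C$, and at $x$ otherwise.

A simple path between vertices of $G_C$ stays in $G_C$. If $S\notin C$, a simple path from $S$ to $y\in C$ consists of an $S$–$x$ path avoiding $C$ followed by an $x$–$y$ path in $G_C$. In either case, Definition 4.1 gives each non-root vertex of $G_C$ the same parent in $G_C$ as in $G$.

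In particular, the parent of a buyer other than $x$ is either $x$ or in her own component. Hence $T_y\subseteq C$ for every child $y\in C$ of $x$. Moreover, every component not containing $S$ lies in $T_x$. So if $S\in C$, then $V\setminus T_x\subseteq C$. Both $P_x$ and blocking involve only values outside $T_x$. ∎

We use one subroutine, *joint evaluation*. A connected group of agents computes a function of their inputs in a fixed number of rounds, and each receives her own output. For incentives we need only that it is correct when the whole group follows it. Flooding the inputs suffices, and Theorem 5.3 gives a private version. Missing or malformed messages are replaced by defaults.

**Stage 1 (Diffusion).** The seller invites her neighbors in round 1. A buyer invites all her neighbors in the round after she is first invited. Invitations end after round $n$. In round $n+1$, each invited agent $a$, including $S$, sends each neighbor $y$ an independent uniform $\rho_{ay}$. This message also announces her presence. A missing number counts as $0$. Each invited buyer issues a certificate for her true value only.

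**Stage 2 (Planning).** The invited agents jointly evaluate the route from their records and certificates. Each agent on it receives her own planned trades, as *requests* to send:

- An owner other than $S$ sends Buy$(p)$ to her predecessor.
- An owner who sells sends Sell$(p)$ to her successor. If $p>0$, she attaches the certificate of a buyer attaining $R_y=p$, where $y$ is the next owner.
- A carrier sends In$(p)$ to her predecessor and Out$(p)$ to her successor.

**Stage 3 (Auditing).** The following is done for each name $x$ in turn. Agent $x$ sends her requests, and each neighbor accepts at most one. A request Sell$(p)$ with $p>0$ is discarded unless it carries a valid certificate for $(j,p)$ with $j\ne x$. We call $j$ its *witness*.

The invited agents other than $x$ then run a joint evaluation in each of their connected groups $C$, ignoring $x$. Each supplies her record, any request received from $x$, and a fresh random bit. If some member has a neighbor outside $C\cup\{x\}$, nothing is approved. Otherwise $C$ is a component of $G-x$, Lemma 4.3 applies, and the following rules are used.

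> **Audit of $x$ by component $C$**
>
> **(A1)** Approve Sell$(p)$ if $x$ has a child $y\in C$ such that $p\le M_y$, and either $p=0$ or the witness is outside $T_y$.
>
> **(A2)** Approve Buy$(p)$ if $S\in C$, it is the only Buy or In request received in $C$, $x$ is not blocked, and $p=P_x$.
>
> **(A3)** In ARA-C only, approve a pair In$(p)$, Out$(p)$ with the same price if $S\in C$ and these are the only requests received in $C$. Give the receiver of Out the bit $\beta$ supplied by the receiver of In.
>
> Each verdict goes only to the receiver of the request.

**Stage 4 (Resale).** In each of $n$ rounds the item may move one hop. An agent makes only her planned trades, each at most once. She makes a trade only if her partner's request for that trade was approved.

A sale is bonded exactly when the purchaser's request was In, and its code is $\beta$. The receiver of Out reveals $\beta$ to the carrier after receiving the item from her. Audit messages are used for nothing else.

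### 4.2 Centralized Reduction of the ARA

Let $u_x^*$ be the utility of $x$ under the resale rule on a given hierarchy.

**Lemma 4.4.**

1. *Every owner $x$ is unblocked, has $M_x=v^*$ and pays $P_x$. If she keeps the item, then $v_x\ge Q_x$.*
2. *Every unblocked buyer with $M_x>P_x$ is an owner.*
3. *If $x$ is blocked, then $u_x^*=0$. Otherwise $u_x^*=\max\{v_x,Q_x\}-P_x\ge0$.*

*Proof.* (1) The first sentence holds for $S$. If $x$ sells to $y$, then $v_x\le Q_x=R_y\le M_y$. So $y$ is unblocked, $P_y=Q_x$, and $M_y=\max\{M_y,P_y\}=v^*$.

Suppose $x$ keeps the item with $v_x<Q_x$. Then all her children have $M_y<Q_x$. This gives $Q_x=P_x>M_x$, contradicting $M_x=v^*$.

(2) Every pair $(a,y)$ on the path to $x$ satisfies $v_a\le R_y\le P_x<M_x\le M_y$. So $y$ is the unique best child of $a$, and $a$ sells to $y$ once she is an owner.

(3) For owners, use (1). A non-owner has utility $0$. If she is unblocked, (2) gives $M_x\le P_x$, so $\max\{v_x,Q_x\}=P_x$. ∎

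**Theorem 4.5.** *Under $s^M$, no deposit is lost and the outcome is that of the resale rule. If buyers' values are distinct and positive, ARA-C has the outcome of IDM, and ARA-T has the outcome distribution of SRA run with $I_y$ as the inviters of each $y$.*

*Proof.* Everyone is invited, so the auditing groups are the components of $G-x$. An owner's predecessor is joined to $S$ by the route, so her Buy request passes (A2) by Lemma 4.4. Her successor is in the same component as the next owner $y$. Her price satisfies $Q_x=R_y\le M_y$, so her Sell request passes (A1).

A carrier $x$ does not separate $S$ from the winner. The route joins her predecessor to $S$ and her successor to the winner, both avoiding $x$. They are therefore both in the component of $S$, and (A3) applies. All trades take place and every carrier learns her code.

Now take distinct positive values. In ARA-C the owners follow the cut-points of the highest bidder. The first whose value is the largest outside the next cut-point's subtree wins, and the highest bidder wins if there is none. Each owner pays $P_x$. This is IDM [2, Definition 9].

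In ARA-T the parents are independent and uniform in the sets $I_y$, as in SRA. SRA also lets invitees from outside $T_x$ join the auction held by $x$. Their bids are at most the reserve $P_x<v^*$, so they change neither its price $Q_x$ nor its highest bidder. In both mechanisms a buyer resells exactly when $v_x<Q_x$. The original seller always sells, as in the centralized reduction in [1]. ∎

## 5 Evaluations

### 5.1 Theoretical Analysis

**Theorem 5.1.** *Both versions are IR. Their revenue is at least that of a second-price auction among the seller's neighbors.*

*Proof.* IR follows from Lemma 4.4 and Theorem 4.5. The revenue is $Q_S$, and every neighbor of $S$ is a child of $S$ in both hierarchies. ∎

We now prove the main result.

**Theorem 5.2.** *In either version, for every type profile, every buyer or seller $x$ and every strategy $s_x$,*
$$\mathbb E\,u_x(s_x,s^M_{-x})\le \mathbb E\,u_x(s^M)+H\cdot\Pr[x\text{ forges}].$$
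*Thus ARA is exactly ex-post IC with ledger certificates. With signatures and no ledger, every polynomial-time deviation gains at most a negligible fraction of $H$.*

*Proof.* **1. The hierarchy cannot be biased.** Draw the numbers of all agents other than $x$ in advance, even for agents who end up uninvited. Together with the numbers that $x$ sends, they define a hierarchy on the true network $G$.

In ARA-C this hierarchy is fixed. In ARA-T, the parent of $x$ is determined by other agents' numbers and is uniform. For each $y\ne x$ with $|I_y|\ge2$, some agent of $I_y\setminus\{x\}$ sends $y$ a uniform number that $x$ has not seen when she sends her own. Conditional on the numbers sent to and by $x$, the other parents are therefore independent and uniform. The hierarchy has the same distribution as under $s^M$.

Fix all randomness except the bits supplied in the audit of $x$. This fixes the hierarchy, her requests, their verdicts and whether a request contains a forgery. Her utility never exceeds $H$, and $u_x^*\ge0$. It thus suffices to show that, without forgery, her utility averaged over those bits is at most $u_x^*$.

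**2. Her own audit is correct.** She may corrupt the plan and every other audit. Her own audit, however, is run entirely by agents who follow $s^M$. A group that approves anything is a full component of $G-x$, even if she withheld or delayed invitations. By Lemma 4.3, it applies (A1)–(A3) to the true values and the hierarchy just fixed.

Her neighbors trade with her only on approved terms. Only a component containing $S$ can approve a purchase, and it approves at most one. So a buyer acquires the item at most once, and the seller never reacquires it.

**3. An approved Sell request has price at most $Q_x$.** Let its price be $p>0$, with child $y$ and witness $j$ as in (A1). Then $p=v_j$ and $j\notin T_y\cup\{x\}$. If $j\notin T_x$, then $p\le P_x\le Q_x$. Otherwise $j\in T_{y'}$ for another child $y'$, and $p\le\min\{M_y,M_{y'}\}\le Q_x$.

**4. Bounding her utility.** If $x=S$, she gets at most $Q_S=u_S^*$ by Step 3. For a buyer there are three cases.

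*Case 4.1: she never acquires the item.* Her utility is $0\le u_x^*$.

*Case 4.2: she acquires it under Buy.* By (A2), she is unblocked, she pays $P_x$, and no Out request is approved. She keeps the item or sells it for at most $Q_x$. Her utility is at most $\max\{v_x,Q_x\}-P_x=u_x^*$.

*Case 4.3: she acquires it under In$(p)$.* Her view does not depend on $\beta$ until she delivers the item under Out$(p)$. So whether she delivers it is the same for both values of $\beta$. If she does, her utility is at most $p-p=0$. If she does not, she obtains at most $H$ by keeping or selling it. She also loses $2H$ for at least one value of $\beta$. Her average utility is again at most $0\le u_x^*$. ∎

*Remark.* Suppose that, as in [1], local second-price auctions with the purchase price as reserve are enforced. Then ARA-T needs no certificates. In place of (A1), the audit tells each child $y$ of $x$ to bid $M_y$. The enforced price is at most $Q_x$, and equals $Q_x$ under $s^M$. This is all that the proofs use about sales.

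For privacy we use the semi-honest protocol of Goldreich, Micali and Wigderson [16, Chapter 7]. Under DDH, every polynomial-time randomized functionality has an error-free polynomial-time protocol with a fixed schedule over public authenticated channels. The joint view of any set of parties, together with the transcript, can be simulated from their inputs and outputs. This guarantee is preserved under sequential composition.

**Theorem 5.3.** *Assume DDH, values of polynomial bit length, and signatures as certificates. Both versions can be run in polynomial time, with Theorem 5.2 unchanged, so that the following holds under $s^M$. The view of any single agent can be simulated, up to computational indistinguishability, from the public data, her type and keys, her Stage 1 messages with their times, and the requests she sends and receives.*

The Stage 1 times reveal the distances from $S$ of the agent and her neighbors. An agent off the route sends and receives no request.

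*Proof.* We implement joint evaluation in a connected group $K$ by flooding a table. The table has one fixed-length row for each possible name, and unknown rows are zero.

Each $u\in K$ has a committee with $n+1$ roles, one per name. Role $j$ is played by $j$ if she is a neighbor of $u$ in $K$, and by $u$ otherwise. The committee runs the protocol above, with $u$ relaying its messages. Committees act in fixed time slots.

A table sent from $v$ to $u$ is held as two XOR shares, one by each endpoint. In step $t=1,\dots,n+1$, the committee of $u$ takes her input row, her neighbor list in $K$, and both shares of every table sent to her in step $t-1$. It computes the bitwise OR of her row and those tables.

- If $t\le n$, it outputs a fresh sharing of the result for each neighbor $v$. One share goes to $u$ and the other to $v$.
- If $t=n+1$, it computes the output of $u$ from the result and gives it to her.

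Unused roles have dummy inputs and outputs. The table in step $t$ contains all rows within distance $t-1$. The evaluation is therefore always correct when $K$ follows it, which is all that Theorem 5.2 requires.

Fix an agent $i$. She holds one share of each table on an incident edge, and these shares are independent and uniform. In her own committee, her roles have only these shares, her input, her neighbor list and her final output. In a neighbor's committee she plays one role, whose inputs and outputs are such shares. Its messages do not depend on who plays the other roles. By composition, her view of an evaluation can be simulated from her input, output and neighbor list.

Under $s^M$, her neighbor list is $r_i$ in planning and $r_i\setminus\{x\}$ in the audit of $x$. Her planning output is her list of requests. Every request she receives is approved, and the codes she sees are fresh uniform bits. Since the route is a shortest path, her trading times are determined by her distance from $S$. All of this can be generated from the stated data. ∎

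### 5.2 Comparison with Existing Mechanisms

We recall how SRA runs under its intended strategies. At each resale, the current reports form a spanning tree that contains the resale path so far. Each child of the local seller bids the largest value in her subtree. The price is the larger of the second-highest bid and the local seller's purchase price. A buyer keeps the item if her value is at least the price at which she could resell it.

**Proposition 5.4.** *SRA is not ex-post IC.*

*Proof.* Take the cycle $S,a,z,b$ with $(v_a,v_b,v_z)=(5,1,10)$. Buyer $z$ has inviters $a$ and $b$.

If $z$ reports to $a$, then $a$ buys at $1$. Her resale price is also $1$, so she keeps the item and $z$ gets $0$. If $z$ reports to $b$, then $b$ buys at $5$ and resells at $5$, and $z$ gets $5$.

The intended random choice gives $z$ expected utility $5/2$. Always choosing $b$ is a permitted message-passing action [1, Definition 4.3] and gives her $5$. ∎

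The proof in [1] considers reporting to no inviter or to several, but not this choice.

**Theorem 5.5.** *On every instance, the revenue and welfare of ARA-C are at least those of every intended run of SRA. Both ratios are unbounded.*

*Proof.* Here $T_x$ refers to the hierarchy of ARA-C. In any spanning tree rooted at $S$, the set $T_x$ lies in the subtree of $x$. So the seller's branches in ARA-C refine her branches in SRA. Refinement cannot decrease the second-largest branch maximum, which is the revenue.

Let $w$ win in ARA-C. If $v_w=v^*$, the welfare claim is immediate. Otherwise her best child $y$ has $M_y=v^*$, so she kept the item because $v_w>Q_w=R_y$. Every value above $v_w$ thus lies in $T_y$.

To reach $T_y$, SRA must pass through $w$ and later through $y$. In each local auction up to and including that of $w$, the set $T_y$ meets at most one bidder's subtree. So at most one bid exceeds $v_w$, and by induction every price is at most $v_w$. If $w$ receives the item, she therefore keeps it. The winner of SRA lies outside $T_y$ and has value at most $v_w$.

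For the ratios, take an eight-vertex cycle beginning $S,a,y,z$. Let $v_a=2\varepsilon$ and $v_y=v_z=1$, and give the other buyers value $\varepsilon<1/2$. With invitations advancing one hop per round, SRA sells to $a$ at $\varepsilon$ and she keeps the item. ARA-C has revenue and welfare $1$. ∎

For the next result, a centralized mechanism may be randomized, with IR and incentive compatibility holding in expectation. We use only two deviations of a buyer $x$: changing her bid, and changing it while withholding her invitations to $T_x\setminus\{x\}$. The latter removes those buyers from the instance.

**Theorem 5.6.** *Suppose an IR and incentive compatible centralized mechanism has expected revenue and welfare at least those of ARA-C on every instance with values in $[0,H]$. Then both are equal to those of ARA-C on every instance.*

*Proof.* Let $u_x$ be the expected utility of $x$ in that mechanism, and let $W^*$ be the welfare of ARA-C. We first show that
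$$u_x\ge v_x-P_x\quad\text{for every unblocked buyer }x. \tag{1}$$
If $P_x=H$, this follows from IR. Otherwise, let $x$ remove $T_x\setminus\{x\}$ and bid $b>P_x$. She remains unblocked and is the only highest bidder. By Lemma 4.4, she wins in ARA-C. The welfare hypothesis forces the other mechanism to give her the item surely, and IR bounds her expected payment by $b$. Letting $b\downarrow P_x$ proves (1).

Fix $G$. We prove two claims for all value profiles, by downward induction on the depth of the ARA-C winner $w$ in the hierarchy:

- **(a)** the other mechanism's winner has value $W^*$ almost surely;
- **(b)** $u_x=u_x^*$ for every buyer $x$.

*Claim (a).* If $W^*=v^*$, this follows from the welfare hypothesis. Otherwise $v_w>Q_w$, and $w$ has a child $y$ with $M_y=v^*$. Lower her value to $Q_w$. By Lemma 4.4 she is still an owner, and she now sells, so the winner is deeper. By induction, her utility at value $Q_w$ is $Q_w-P_w$.

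Let $\pi$ be her winning probability at value $v_w$. Type $Q_w$ cannot gain by bidding $v_w$, so (1) gives
$$Q_w-P_w\ \ge\ v_w-P_w-\pi\,(v_w-Q_w).$$
Hence $\pi=1$.

*Claim (b).* We first show $u_x\ge u_x^*$. By IR and (1), we need only consider an unblocked $x$ with $v_x<Q_x$ and $P_x<Q_x$.

Replace her value by any $t<Q_x$. She remains an owner and sells to the same child at $Q_x$. All later prices and decisions are unchanged, since another buyer outside that child's subtree has value $Q_x>t$. So the winner is still $w$, and $v_w\ge Q_x>t$.

By (a), already proved at this depth, $x$ wins with probability zero at every such $t$. Incentive compatibility makes her utility the same for all of them. By (1) it is at least $t-P_x$. Letting $t\uparrow Q_x$ gives $u_x\ge u_x^*$.

In both mechanisms, revenue plus buyers' utilities equals $W^*$. Each term is at least its ARA-C counterpart, so all are equal. This proves (b) and the theorem. ∎

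Finally, we examine the two tools of Section 3.

**Proposition 5.7.** *No ex-post IC distributed mechanism always produces the winner and net payments of ARA-C in either of these settings:*

1. *agents have plain messages and both kinds of sale, but no ledger, keys or other setup;*
2. *only ordinary sales are available, and the item never visits an agent twice.*

*Proof.* Rescale so that $H\ge3$.

(1) Take the edges $Sx$, $xy$ and $xz$, with $(v_x,v_y,v_z)=(0,1,3)$. The intended utility of $x$ is $1$. Let her ignore $y$ and internally simulate a buyer $y$ of value $2$. The interaction with $S$ and $z$ is then the intended one for the profile $(0,2,3)$. She obtains the combined utility of $x$ and $y$ at that profile, which is $2$.

(2) Take the cycle $S,a,z,b$ with $(v_a,v_b,v_z)=(1,1,3)$. Buyer $z$ must win at price $1$, and the others must have zero net payments. So $a$ or $b$ buys and resells at $1$. Suppose $a$ does so with positive probability.

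If her value is $2$ instead, her intended utility is $0$. She can act as if it were $1$ and keep the item whenever she receives it. This gives her positive expected utility. ∎

## 6 Conclusion

Auditing each agent in the network without her gives a distributed auction that is ex-post IC on every connected network, provided bids cannot be forged. Ordinary resales suffice to obtain the outcome that SRA intends. Deposits between neighbors raise this to the outcome of IDM, which no IR and incentive compatible mechanism dominates in both revenue and welfare.

Our guarantees concern one deviating or curious agent, with fixed identities and synchronous communication. Coalitions, false names and asynchronous networks remain open.
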